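# AN ELEMENTARY PROOF OF THE ENVELOPE LIMIT THEOREM FOR NORMAL MULTIVARIATE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cook, Li and Chiaromonte (2010) showed that the maximum likelihood estimator (MLE) under the envelope model is asymptotically normal, with a variance no larger than that of the usual MLE. The setting is the multivariate normal linear model with fixed dimensions, positive definite error and limiting design covariance matrices, and a correctly specified envelope dimension. Their proof rests on a general theorem for over-parameterized models. We give a short, self-contained proof of the entire statement. A Krylov sequence supplies an explicit rational formula that returns a set of envelope parameters from the fitted coefficients and covariance matrix. With this formula, the theorem reduces to two likelihood comparisons and the Pythagorean theorem. The same sequence shows that the information matrix for the envelope is nonsingular, as those authors expected.

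*Key words and phrases:* Asymptotic efficiency, envelope models, Krylov sequences, maximum likelihood, over-parameterization, reducing subspaces.

## 1. Introduction

Consider $n$ observations from the multivariate linear model

$$Y_i=\alpha+\beta X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with responses $Y_i\in\mathbb R^r$, non-random predictors $X_i\in\mathbb R^p$, and independent errors $\varepsilon_i\sim N(0,\Sigma)$, $\Sigma>0$. Throughout, $r$ and $p$ are fixed, $\bar X=0$, and $S_X=n^{-1}\sum_i X_iX_i^T\to\Sigma_X>0$.

The *envelope* is the smallest subspace of $\mathbb R^r$ that contains $\operatorname{span}(\beta)$ and is mapped into itself by $\Sigma$. Let $u\ge1$ be its dimension, and let $(\Gamma,\Gamma_0)$ be an orthogonal matrix whose first $u$ columns $\Gamma$ span it. Then

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{1.2}$$

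where $\eta=\Gamma^T\beta$, $\Omega=\Gamma^T\Sigma\Gamma$ and $\Omega_0=\Gamma_0^T\Sigma\Gamma_0$.

Cook, Li and Chiaromonte (2010), hereafter CLC, proposed estimating $h=(\beta,\Sigma)$ by maximizing the likelihood over all pairs of the form (1.2). Their main result, Theorem 5.1, concerns the estimator $\hat h$ fitted with the true $u$. It gives the limiting normal distribution of $\hat h$ and the exact reduction in variance relative to the usual MLE. In this article we prove that theorem by elementary means, with no restriction on the rank of $\beta$ or on the multiplicities of the eigenvalues of $\Sigma$.

### 1.1. Motivation

The obstacle to a routine proof is that $\phi=(\eta,\Gamma,\Omega,\Omega_0)$ is not identified, so there seems to be no estimator $\hat\phi$ in which to expand $\hat h$. CLC dealt with this by appealing to Shapiro (1986, Proposition 4.1). That route requires a general theory of over-parameterized models, whose hypotheses include conditions on a discrepancy function and local constancy of the rank of a Jacobian. To our knowledge it is still the standard route. Chang, Wang and Ding (2026), for instance, restate the theorem and refer to CLC for the argument. The hypotheses also need care. In a related envelope model, Osumi, Okazaki and Kawano (2026) found that one of them fails for the Gaussian discrepancy on the full positive definite cone, and restricted the parameters to a compact set.

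The obstacle can be removed directly. Suppose first that $p=u=1$ and $\Gamma=\beta/|\beta|$. Then $\hat\beta/|\beta|$ is a basis for the estimated envelope, and it approaches $\Gamma$ as fast as $\hat\beta$ approaches $\beta$. It need not have unit length, and it involves the unknown $\beta$, but neither fact matters in a proof.

In general, the columns of $\Gamma$ are linear combinations of those of $\beta,\Sigma\beta,\Sigma^2\beta,\dots$. The *same* combinations of $\hat\beta,\hat\Sigma\hat\beta,\hat\Sigma^2\hat\beta,\dots$ lie in the estimated envelope, and form a basis for it when $\hat h$ is near $h$. This gives a version of $\hat\phi$ that is a rational function of $\hat h$. The root-$n$ rate of $\hat h$ can be read off the likelihood without using any envelope structure, and $\hat\phi$ inherits it.

### 1.2. Outline

Section 2 gives the formula for $\hat\phi$, and Section 3 gives the one fact that we need about the likelihood. The theorem is stated and proved in Section 4, which also treats the regression coefficients. Section 5 describes extensions and the sources of the ideas used here, and Section 6 concludes. Full proofs of the supporting results are in the Supplement at the end of the article.

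### 1.3. Notation and definitions

We write $\mathbb S^{r\times r}$ for the symmetric $r\times r$ matrices, $|\cdot|$ for the Euclidean or Frobenius norm, and $\dagger$ for the Moore–Penrose inverse. The orthogonal projection onto $\operatorname{span}(A)$ is $P_A=AA^\dagger$, and $Q_A=I-P_A$.

A pair $g=(b,s)\in\mathbb R^{r\times p}\times\mathbb S^{r\times r}$ is identified with the vector that stacks $\operatorname{vec}(b)$ on $\operatorname{vech}(s)$. Other lists of matrices, such as $\phi$, are treated in the same way. The expansion matrix $E_r$ satisfies $\operatorname{vec}(s)=E_r\operatorname{vech}(s)$. The contraction matrix is $C_r=E_r^\dagger$, so that $2C_r\operatorname{vec}(N)=\operatorname{vech}(N+N^T)$ for every $N\in\mathbb R^{r\times r}$. When $u=r$, all terms involving $\Gamma_0$ are absent.

## 2. Envelope Models

The envelope model of dimension $u$ is the set $\mathcal M$ of pairs $(b,s)$, $s>0$, for which some $u$-dimensional subspace $\mathcal R$ satisfies $\operatorname{span}(b)\subseteq\mathcal R$ and $s\mathcal R\subseteq\mathcal R$. Let $P$ be the orthogonal projection onto $\mathcal R$, and let $Q=I_r-P$. The second inclusion says that $QsP=0$. Since $s$ is symmetric, the two inclusions are therefore equivalent to

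$$b=Pb,\qquad s=PsP+QsQ. \tag{2.1}$$

### 2.1. A basis for the envelope

The columns of $\beta,\Sigma\beta,\dots,\Sigma^{r-1}\beta$ lie in every $\Sigma$-invariant subspace that contains $\operatorname{span}(\beta)$. By the Cayley–Hamilton theorem their span is itself such a subspace, so it is the envelope. We can therefore fix matrices $K_0,\dots,K_{r-1}\in\mathbb R^{p\times u}$ with

$$\Gamma=\sum_{k=0}^{r-1}\Sigma^k\beta K_k. \tag{2.2}$$

Minimality of the envelope is used only through this identity.

### 2.2. From parameters to the model and back

We parameterize the model without orthonormality constraints. For $\theta=(e,G,w,w_0)$ in the vector space $\mathbb R^{u\times p}\times\mathbb R^{r\times u}\times\mathbb S^{u\times u}\times\mathbb S^{(r-u)\times(r-u)}$, let

$$f(\theta)=\big(Ge,\;GwG^T+G_0w_0G_0^T\big),\qquad G_0=Q_G\Gamma_0, \tag{2.3}$$

where $\Gamma_0$ is the fixed matrix in (1.2). In the other direction, for any pair $g=(b,s)$, let

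$$\psi(g)=\big(G^\dagger b,\;G,\;G^\dagger s\,G^{\dagger T},\;G_0^\dagger s\,G_0^{\dagger T}\big),\qquad G=\sum_{k=0}^{r-1}s^kbK_k, \tag{2.4}$$

again with $G_0=Q_G\Gamma_0$.

The next proposition shows that $f$ undoes $\psi$ on the model near $h$. It also identifies the Jacobian of $f$ with the matrix in equation (5.4) of CLC,

$$H=\begin{pmatrix} I_p\otimes\Gamma&\eta^T\otimes I_r&0&0\\ 0&2C_r(\Gamma\Omega\otimes I_r-\Gamma\otimes\Gamma_0\Omega_0\Gamma_0^T)&C_r(\Gamma\otimes\Gamma)E_u&C_r(\Gamma_0\otimes\Gamma_0)E_{r-u}\end{pmatrix}. \tag{2.5}$$

**Proposition 2.1.** *There are open Euclidean neighborhoods $\Theta$ of $\phi$ and $\mathcal U$ of $h$ with the following properties.*

1. *$f(\Theta)\subseteq\mathcal M$, and $f(\theta)=h+H(\theta-\phi)+O(|\theta-\phi|^2)$ as $\theta\to\phi$.*
2. *$\psi:\mathcal U\to\Theta$ is smooth, $\psi(h)=\phi$, and $f(\psi(g))=g$ for all $g\in\mathcal M\cap\mathcal U$.*

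## 3. Maximum Likelihood Estimation

Take $n>r+p$ large enough that $S_X>0$. Let $\tilde h=(B,S)$ be the MLE under the full model (1.1), so that $B$ is the least squares estimator and $S$ is the residual covariance matrix with divisor $n$. Then $S>0$ almost surely. The only distributional result that we import is the classical limit (Anderson (2003, Chapters 3 and 8))

$$\sqrt n(\tilde h-h)\xrightarrow{\mathcal D}N(0,J^{-1}),\qquad J=\begin{pmatrix}\Sigma_X\otimes\Sigma^{-1}&0\\0&\frac12E_r^T(\Sigma^{-1}\otimes\Sigma^{-1})E_r\end{pmatrix}. \tag{3.1}$$

The Fisher information $J$ defines a norm on pairs $g=(b,s)$:

$$\|g\|^2=g^TJg=\operatorname{tr}(\Sigma^{-1}b\Sigma_Xb^T)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}s)^2\}. \tag{3.2}$$

Because $\bar X=0$, the intercept is estimated by $\bar Y$ whatever the value of $(b,s)$. Up to a constant, the log likelihood is then

$$\ell(b,s)=-\frac n2\Big(\log\det s+\operatorname{tr}\big[s^{-1}\{S+(B-b)S_X(B-b)^T\}\big]\Big).$$

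If $\lambda_1,\dots,\lambda_r>0$ are the eigenvalues of $s^{-1}S$, the scaled deviance $D(g)=2\{\ell(\tilde h)-\ell(g)\}/n$ is

$$D(g)=\operatorname{tr}\{s^{-1}(B-b)S_X(B-b)^T\}+\sum_{j=1}^r(\lambda_j-1-\log\lambda_j). \tag{3.3}$$

An envelope MLE $\hat h$ is a minimizer of $D$ over $\mathcal M$, and our results hold for any measurable choice. A minimizer exists for two reasons. First, the sublevel sets of $D$ are compact, since a bound on (3.3) confines $s$ between two positive multiples of $S$ and then bounds $b$. Second, $\mathcal M$ is closed among pairs with $s>0$, by (2.1) and compactness of the set of orthogonal projections of rank $u$.

The following lemma says that $D$ behaves like a squared distance. It does not involve envelopes.

**Lemma 3.1.** *Let $g=g_n=(b,s)$ be random pairs with $s>0$.*

1. *If $g-h=O_p(n^{-1/2})$, then $D(g)=\|\tilde h-g\|^2+o_p(n^{-1})$.*
2. *If $D(g)=O_p(n^{-1})$, then $g-h=O_p(n^{-1/2})$.*

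## 4. Asymptotic Variances

### 4.1. The limit theorem

Let $V=J^{-1}$ and $V_0=H(H^TJH)^\dagger H^T$. Then $\Pi=V_0J$ is the projection onto $\operatorname{span}(H)$ that is orthogonal for the norm (3.2). Conclusions (4.2) and (4.3) below are Theorem 5.1 of CLC.

**Theorem 4.1.** *Assume model (1.1) with $\Sigma>0$, $\bar X=0$ and $S_X\to\Sigma_X>0$. Let $\hat h$ be an envelope MLE fitted with the true envelope dimension $u$. Then*

$$\hat h-h=\Pi(\tilde h-h)+o_p(n^{-1/2}). \tag{4.1}$$

*Consequently,*

$$\sqrt n(\hat h-h)\xrightarrow{\mathcal D}N(0,V_0), \tag{4.2}$$

*and the gain over the full model is*

$$V^{-1/2}(V-V_0)V^{-1/2}=Q_{J^{1/2}H}\ge0. \tag{4.3}$$

**Proof.** Put $z=\tilde h-h=O_p(n^{-1/2})$. We evaluate $f$ and $\psi$ only at points that lie in $\Theta$ and $\mathcal U$ with probability tending to one, and we work on that event.

1. *Compare $\hat h$ with the truth.* Since $h\in\mathcal M$, part 1 of Lemma 3.1 gives $0\le D(\hat h)\le D(h)=O_p(n^{-1})$. Part 2 then gives $\hat h-h=O_p(n^{-1/2})$.

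2. *Linearize.* Let $\hat\phi=\psi(\hat h)$. By Proposition 2.1, $\hat\phi-\phi=O_p(n^{-1/2})$ and
$$\hat h=f(\hat\phi)=h+t+O_p(n^{-1}),\qquad t=H(\hat\phi-\phi)\in\operatorname{span}(H).$$

3. *Compare $\hat h$ with the projection.* By part 1 of Proposition 2.1, $\mathcal M$ also contains
$$h^*=f\big(\phi+(H^TJH)^\dagger H^TJz\big)=h+\Pi z+O_p(n^{-1}).$$
The Pythagorean theorem and part 1 of Lemma 3.1 give
$$\|t-\Pi z\|^2=\|z-t\|^2-\|z-\Pi z\|^2=D(\hat h)-D(h^*)+o_p(n^{-1}).$$
As $D(\hat h)\le D(h^*)$, the left side is $o_p(n^{-1})$. With step 2, this proves (4.1).

4. *Read off the variance.* By (3.1), (4.1) and Slutsky's theorem, $\sqrt n(\hat h-h)$ has a centered normal limit with variance $\Pi V\Pi^T=V_0JV_0=V_0$. Finally,
$$V^{-1/2}V_0V^{-1/2}=J^{1/2}H(H^TJH)^\dagger H^TJ^{1/2}=P_{J^{1/2}H},$$
which gives (4.3). ∎

### 4.2. Regression coefficients

For $u<r$, equation (5.7) of CLC expresses the asymptotic variance of $\hat\beta$ through the Moore–Penrose inverse of the information matrix for the envelope,

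$$M=\eta\Sigma_X\eta^T\otimes\Omega_0^{-1}+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I_u\otimes I_{r-u}.$$

They expected $M$ to be nonsingular and checked two extreme cases, but did not have a general proof. Identity (2.2) supplies one. This result is not needed for Theorem 4.1.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, with $u<r$, the matrix $M$ is positive definite, and the limiting distribution of $\sqrt n\operatorname{vec}(\hat\beta-\beta)$ has variance*

$$\Sigma_X^{-1}\otimes\Gamma\Omega\Gamma^T+(\eta^T\otimes\Gamma_0)M^{-1}(\eta\otimes\Gamma_0^T). \tag{4.4}$$

## 5. Extensions and Relationships with Other Work

### 5.1. Non-normal errors and approximate maximizers

Lemma 3.1 and steps 1–3 use the error distribution only through $\tilde h-h=O_p(n^{-1/2})$. They use the definition of $\hat h$ only through $\hat h\in\mathcal M$ and $D(\hat h)\le\inf_{\mathcal M}D+o_p(n^{-1})$. With the other assumptions unchanged, (4.1) therefore holds under these weaker conditions. If $\sqrt n(\tilde h-h)$ has the limit $N(0,W)$, then $\sqrt n(\hat h-h)$ has the limit $N(0,\Pi W\Pi^T)$. We claim no efficiency gain for general $W$.

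### 5.2. Restricted estimation

The principle that a restricted estimator is asymptotically a projection of the unrestricted one goes back to Chernoff (1954), and was developed by Shapiro (1986) and Geyer (1994). Comparison with a well-chosen competitor, as in step 3, is also standard; see the proof of Theorem 5.23 in van der Vaart (1998).

Two later papers are close to ours in approach. Bura et al. (2018, Proposition 2.7) obtained an expansion like (4.1) for restricted M-estimators with independent, identically distributed data. They assumed a one-to-one, bicontinuous local parameterization with the correct tangent space, and constructed one for reduced-rank models. Ekvall (2022) used tangent cones to treat a principal components model related to predictor envelopes.

To apply such general theory here, one must still show that *every* point of $\mathcal M$ near $h$ is accounted for by parameters near $\phi$. Formula (2.4) does this explicitly and with a rate, after which the general theory is no longer needed.

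### 5.3. Krylov sequences and unconstrained bases

The description of an envelope by a Krylov sequence is known from work on partial least squares (Helland (1990); Cook, Li and Chiaromonte (2007)). Unconstrained bases were used for envelope computation by Cook, Forzani and Su (2016). Kim, Lee and Park (2026) simplified derivatives by absorbing the normalizing factors into the coordinate matrices, much as (2.3) does. Root-$n$ consistency of the estimated projection onto the envelope appears in Cook and Zhang (2016).

Our contribution is to use the Krylov sequence to invert an unconstrained parameterization whose Jacobian is exactly $H$, and to derive the limit theorem from that inverse.

## 6. Conclusions

When the envelope dimension is correct, a version of the envelope parameters can be written locally as a rational function of $(\beta,\Sigma)$. Lack of identification then has no effect on the asymptotic argument. The resulting proof needs no Grassmann manifold calculus, constant rank condition, implicit function theorem, uniform law of large numbers or compactness assumption on the parameter space.

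## Supplement: Proofs

### A. Proof of Proposition 2.1

*Part 1.* At $\theta=\phi$ we have $(G,G_0)=(\Gamma,\Gamma_0)$ and $f(\phi)=h$. Choose $\Theta$ so small that $G$ and $G_0$ have full column rank and $w,w_0>0$ throughout it. Since $A^\dagger=(A^TA)^{-1}A^T$ for $A$ of full column rank, $f$ is smooth on $\Theta$. Since $G^TG_0=0$, the matrix $(G,G_0)$ is nonsingular and $P_{G_0}=Q_G$. Hence the second component of $f(\theta)$ is positive definite, and (2.1) holds with $P=P_G$. Thus $f(\theta)\in\mathcal M$.

It remains to find the Jacobian at $\phi$. With $G=\Gamma$ fixed, $f$ is linear in $(e,w,w_0)$. The rule $\operatorname{vec}(AZC)=(C^T\otimes A)\operatorname{vec}(Z)$ then gives the first, third and fourth block columns of $H$. For $G=\Gamma+\Delta$ we have $G^T\Gamma_0=\Delta^T\Gamma_0$, so

$$G_0=\Gamma_0-G(G^TG)^{-1}\Delta^T\Gamma_0=\Gamma_0-\Gamma\Delta^T\Gamma_0+O(|\Delta|^2).$$

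The term of $f(\eta,\Gamma+\Delta,\Omega,\Omega_0)$ that is linear in $\Delta$ is therefore

$$(\Delta\eta,\;N+N^T),\qquad N=\Delta\Omega\Gamma^T-\Gamma_0\Omega_0\Gamma_0^T\Delta\Gamma^T. \tag{A.1}$$

Vectorizing (A.1) gives the second block column of $H$.

*Part 2.* By (2.2), the matrix $G$ in (2.4) equals $\Gamma$ at $g=h$. Hence $\psi(h)=\phi$, and on a small enough $\mathcal U$ the map $\psi$ is smooth with values in $\Theta$. Substituting (2.4) into (2.3) and using $P_{G_0}=Q_G$ gives

$$f(\psi(g))=(P_Gb,\;P_GsP_G+Q_GsQ_G).$$

Now let $g\in\mathcal M\cap\mathcal U$, and let $\mathcal R$ be a $u$-dimensional $s$-invariant subspace containing $\operatorname{span}(b)$. The $u$ linearly independent columns of $G=\sum_ks^kbK_k$ lie in $\mathcal R$, so they span it. By (2.1), $f(\psi(g))=g$. ∎

### B. Proof of Lemma 3.1

*Part 1.* Both $B-b$ and $S-s$ are $O_p(n^{-1/2})$, and $s^{-1}\to\Sigma^{-1}$ in probability. The numbers $\lambda_j-1$ are the eigenvalues of $s^{-1}(S-s)$, so they too are $O_p(n^{-1/2})$. Since $x-\log(1+x)=x^2/2+O(|x|^3)$ as $x\to0$,

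$$D(g)=\operatorname{tr}\{s^{-1}(B-b)S_X(B-b)^T\}+\tfrac12\operatorname{tr}\big[\{s^{-1}(S-s)\}^2\big]+O_p(n^{-3/2}).$$

Replacing $s^{-1}$ by $\Sigma^{-1}$ and $S_X$ by $\Sigma_X$ changes the right side by $o_p(n^{-1})$. The two traces then sum to $\|\tilde h-g\|^2$.

*Part 2.* Every term in (3.3) is nonnegative, so each is $O_p(n^{-1})$. From $\log\sqrt\lambda\le\sqrt\lambda-1$ we get

$$(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda\qquad\text{for all }\lambda>0,$$

and hence $\lambda_j=1+O_p(n^{-1/2})$. The symmetric matrix $S^{-1/2}sS^{-1/2}$ has eigenvalues $1/\lambda_j$, so it equals $I_r+O_p(n^{-1/2})$. Thus $s-S=O_p(n^{-1/2})$.

The first term in (3.3) is at least $\lambda_{\min}(s^{-1})\lambda_{\min}(S_X)|B-b|^2$, and the product of these two smallest eigenvalues converges in probability to a positive constant. Therefore $b-B=O_p(n^{-1/2})$. The claim follows because $\tilde h-h=O_p(n^{-1/2})$. ∎

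### C. Proof of Corollary 4.1

Describe a pair $g=(b,s)$ by its blocks $b_1=\Gamma^Tb$, $b_0=\Gamma_0^Tb$, $s_{11}=\Gamma^Ts\Gamma$, $s_{01}=\Gamma_0^Ts\Gamma$ and $s_{00}=\Gamma_0^Ts\Gamma_0$. By (1.2) and (3.2),

$$\begin{aligned}\|g\|^2={}&\operatorname{tr}(\Omega^{-1}b_1\Sigma_Xb_1^T)+\tfrac12\operatorname{tr}\{(\Omega^{-1}s_{11})^2\}+\tfrac12\operatorname{tr}\{(\Omega_0^{-1}s_{00})^2\}\\&+\operatorname{tr}(\Omega_0^{-1}b_0\Sigma_Xb_0^T)+\operatorname{tr}(\Omega_0^{-1}s_{01}\Omega^{-1}s_{01}^T).\end{aligned} \tag{C.1}$$

The first, third and fourth block columns of $H$ vary $b_1$, $s_{11}$ and $s_{00}$ freely, and leave $b_0$ and $s_{01}$ at zero. By (A.1), the second block column gives

$$b_0=A\eta,\qquad s_{01}=A\Omega-\Omega_0A, \tag{C.2}$$

where $A=\Gamma_0^T\Delta\in\mathbb R^{(r-u)\times u}$ is arbitrary. Hence $\operatorname{span}(H)$ is the range of the linear map $H_1:(b_1,A,s_{11},s_{00})\mapsto g$ defined by (C.2). This is the change of basis in equation (5.5) of CLC.

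Substituting (C.2) into the second line of (C.1) and expanding gives $\operatorname{vec}(A)^TM\operatorname{vec}(A)$. So $M\ge0$, and this quadratic form vanishes only if $A\eta=0$ and $A\Omega=\Omega_0A$. Multiplying (2.2) by $\Gamma^T$ gives $I_u=\sum_k\Omega^k\eta K_k$, so in that case

$$A=\sum_kA\Omega^k\eta K_k=\sum_k\Omega_0^kA\eta K_k=0.$$

Thus $M>0$.

By (C.1), $H_1^TJH_1$ is block diagonal and nonsingular, with first two blocks $\Sigma_X\otimes\Omega^{-1}$ and $M$. Since $V_0=\Pi J^{-1}$ depends on $H$ only through its span, $V_0=H_1(H_1^TJH_1)^{-1}H_1^T$. As $b=\Gamma b_1+\Gamma_0A\eta$, the upper left $pr\times pr$ block of this matrix is (4.4). ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis.* Third Edition. Wiley, Hoboken.

Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2018). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalized linear models. *Statistics* **52**, 1005-1024. arXiv:1710.04349.

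Chang, L., Wang, Y. and Ding, S. (2026). Envelope model for GTEx data. arXiv:2611.17448.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573-578.

Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *J. Multivariate Anal.* **150**, 42-54.

Cook, R. D., Li, B. and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. *Biometrika* **94**, 569-584.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statist. Sinica* **20**, 927-1010.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *J. Comput. Graph. Statist.* **25**, 284-300. arXiv:1403.4138.

Ekvall, K. O. (2022). Targeted principal components regression. *J. Multivariate Anal.* **190**, 104995. arXiv:2004.14009.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22**, 1993-2010.

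Helland, I. S. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.* **17**, 97-114.

Kim, S., Lee, K. and Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

Osumi, S., Okazaki, A. and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *J. Amer. Statist. Assoc.* **81**, 142-149.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.
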